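# Reward-Free Tails Program the Trajectory Trust Region: Stationarity and Computability in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods for partially observable environments measure an update by the Fisher information of the whole episode. We show that the part of an episode that follows the last reward can take control of such a method. Give step $h$ weight $w_h$ in the trust region. On the tasks we study, small-step natural policy gradient is guaranteed to approach a stationary Markovian policy if and only if $\sum_h w_h<\infty$. With the trajectory KL trust region, exact generalized TRPO can improve at every iteration while one action switch always remains worth $1/100$. It can also execute an arbitrary program. For one fixed objective, it is undecidable from the reward-free transition probabilities whether the method reaches the optimum. Summable weights restore convergence, but reaching the optimum can still take a tower of exponentials of iterations.

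## 1 Introduction

Policy gradient methods are attractive under partial observability because they need neither a model nor a belief state. Many of them rescale the gradient by a Fisher matrix, as in natural policy gradient (NPG) (Kakade, 2002) and trust region policy optimization (TRPO) (Schulman et al., 2015). For tabular policies in Markov decision processes (MDPs), this rescaling is well understood. NPG converges to the optimal value (Agarwal et al., 2021; Müller and Montúfar, 2022), and the theory extends to undiscounted problems (Lee and Ryu, 2025).

Azizzadenesheli, Yue and Anandkumar (2018), AYA below, carry the approach to Markovian, or memoryless, policies in episodic partially observable MDPs (POMDPs). Their generalized TRPO (GTRPO) builds its trust region from either the trajectory Fisher matrix $F$ or a discounted version $F_\gamma$. They prove a one-step improvement bound (their Thm. 4.1) and bound optimality gaps by gradients (their Thms. 3.4 and 3.5). These results do not say where the iterates go. Finding the best Markovian policy is NP-hard (Littman, 1994), but one might expect an exact, monotone method at least to approach stationarity.

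**In this work**, we determine when AYA's guarantees can be strengthened in this way. Our tool is a *tail*: a continuation of the episode that pays nothing. A tail changes neither the return nor the surrogate objective. But it can show the same observations as the rewarded part, so it changes the Fisher matrix. We show that this is enough to program the algorithm.

**Motivation, setting, and earlier work.** Table 1 summarizes the results.

| Time weights | Stationarity | Iterations to reach the optimum, when it is reached |
|---|---|---|
| Summable, e.g. $F_\gamma$ | Holds in the limit for small steps | Can be a tower of exponentials |
| Not summable, e.g. $F$ | Can fail by $1/100$ at every iterate | No computable bound, for $F$ |

*Table 1: The role of the time weights in the trust region.*

*Biased and exact updates*: Mishandling the discount factor can give an update that is not a gradient (Nota and Thomas, 2020). In our examples the gradient is exact, and the error term that AYA call the advantage gap is zero.

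*Slow convergence*: Li et al. (2021) prove a lower bound for plain softmax policy gradient that is doubly exponential in the effective horizon. Anagnostides et al. (2026) show that multiplicative weights, the game-theoretic form of NPG, can need exponential time to reach an approximate equilibrium of a potential game. In our setting, the time to approximate stationarity can be infinite.

*Undecidability*: Infinite-horizon POMDP planning is undecidable (Madani et al., 1999), which is one of AYA's reasons for using Markovian policies. Here the optimal policy is known, and undecidability comes from the optimizer. The closest result is by Andrade et al. (2022), who prove that continuous-time replicator dynamics in matrix games are Turing complete. In discrete time they simulate only computations of bounded length. Our simulation is discrete and unbounded, tolerates a wide class of step schedules, and strictly ascends a fixed objective.

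*Borrowed ideas*: Generating rational functions of unknown coin biases by a finite automaton follows Mossel and Peres (2005). Hiding arbitrary dynamics in a sign-constrained system is in the spirit of Smale (1976). Computing with piecewise constant velocities goes back to Asarin et al. (1995).

**Summary of Contributions.**

(i) A tail can prescribe the relative learning speeds of all observations (Thm. 3.1).

(ii) Summable time weights are necessary and sufficient for guaranteed stationarity (Thms. 3.2 and 3.3). Necessity is the new direction. Sufficiency is a standard Łojasiewicz argument.

(iii) With the objective, the rewards and the transition graph all fixed, convergence of GTRPO to the optimum is undecidable (Thm. 4.1).

(iv) With two decisions per episode and no spurious local maximum, NPG can need non-elementary time (Thm. 4.2).

## 2 Preliminaries

Let $\mathcal Y$ be a finite set of observations, each offering actions $0$ and $1$. There is also a blank observation, which offers no choice. A policy plays $1$ at $y$ with probability $p_y=\sigma(\theta_y)$, where $\sigma(t)=1/(1+e^{-t})$ and $\theta\in\mathbb R^{\mathcal Y}$. Parameters are shared across time steps. AYA take a compact parameter set, whereas we leave the logits unbounded, as is usual in softmax convergence theory.

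An episode consists of a task followed by a tail.

- A **task** shows $H$ observations from $\mathcal Y$, drawn from a law that does not depend on the actions. Every $y$ has positive probability of appearing. A blank step then pays a reward $R\in[0,1]$ determined by these observations and actions, which the latent state records.
- A **tail** is any continuation that pays no reward.

The expected return $\eta(p)$ is a polynomial that depends only on the task. Write $\partial_y\eta=\partial\eta/\partial p_y$, so $|\partial_y\eta|\le H$. A discount factor $\gamma\in(0,1]$ only multiplies $\eta$ by $\gamma^H$, so we omit it.

AYA define $Q(y_{h+1},a_h,y_h)$ and $V(y_h,a_{h-1},y_{h-1})$ as conditional means of the reward from step $h$ onward. Their surrogate is
$$L_\theta(\theta')=\eta(p)+\mathbb E_\theta\sum_h\mathbb E_{a'\sim\pi_{\theta'}(\cdot\mid y_h)}\big[Q(y_{h+1},a',y_h)-V(y_h,a_{h-1},y_{h-1})\big].$$
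Their advantage gap measures the effect of resampling $a_h$ in this way under $\pi_{\theta'}$.

**Lemma 2.1 (Exact Surrogate).** *For every task and tail, the advantage gap is zero and*
$$L_\theta(\theta')=\eta(p)+\sum_y\partial_y\eta(p)\,(p'_y-p_y).$$

The proof is in Subsection A.1. AYA's measure of stationarity, the largest available surrogate gain, is therefore
$$\mathcal TA(p)=\max_{p'\in[0,1]^{\mathcal Y}}\sum_y\partial_y\eta(p)\,(p'_y-p_y).$$

Given weights $w_h\in(0,1]$, define
$$d_y=\mathbb E\sum_hw_h\mathbf 1\{y_h=y\},\qquad F_w=\operatorname{diag}\big(d_yp_y(1-p_y)\big),\qquad G_y=\frac{\partial_y\eta}{d_y}.$$
The per-step scores are martingale differences, so $w\equiv1$ gives the trajectory Fisher matrix $F$ (see Bagnell and Schneider, 2003). Weights proportional to $\gamma^h$ give $F_\gamma$. The vector $G=F_w^{-1}\nabla_\theta\eta$ is the natural gradient.

**Definition 2.1 (Runs).** A *run* is a sequence $\theta_{k+1}=\theta_k+\Delta$ of one of two kinds.

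- **NPG:** $\Delta=b_kG$.
- **GTRPO:** $\Delta$ maximizes $L_{\theta_k}(\theta_k+\Delta)$, or its linearization in $\Delta$, subject to $\frac12\Delta^\top F_w\Delta\le b_k^2$.

In both cases $b_k\in(0,1]$ and $\sum_kb_k=\infty$. The $b_k$ may be chosen adaptively.

This includes constant step sizes, constant radii, and AYA's Algorithm 1 with the KL trust region and exact expectations.

## 3 Stationarity and the Choice of Trust Region

### 3.1 Programming the Fisher Matrix

A tail can use three operations.

- A *poll* shows an observation once.
- A *wait* shows an observation until the agent plays $1$.
- A *race*, with weights $\kappa_y>0$, repeatedly shows an uncleared observation chosen with probability proportional to $\kappa_y$. Playing $1$ clears it. The race ends when all of $\mathcal Y$ is cleared.

In a race,
$$\mathbb P(y\text{ is cleared before }y')=\frac{\kappa_yp_y}{\kappa_yp_y+\kappa_{y'}p_{y'}}.\tag{1}$$
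Thus a race compares arbitrarily small probabilities while using exactly one action $1$ per observation. A *probe* is a fixed finite sequence of polls and races. Its outcome $\omega$ lists the polled actions and the clearing orders.

Call $\theta$ *tame* if $\nabla\eta\ne0$ and $\partial_y\eta\ge0$ whenever $p_y>4/5$.

**Theorem 3.1 (Programmable Trust Region).** *Suppose $\sum_hw_h=\infty$. Fix a task, a probe, positive integers $f_y(\omega)$, an observation $o$, and $\epsilon\in(0,1/10]$. Put $\bar f_y(p)=\mathbb E_pf_y(\omega)$. There are a tail and a constant $c>0$ such that every update of a run from a tame point has the form*
$$\Delta_y=\mu\,\xi_y\,\bar f_y(p)\,p_y\,\partial_y\eta(p),\qquad \mu\ge c\,p_o\,b_k.\tag{2}$$
*Here $\frac12e^{-|\Delta_y|}\le\xi_y\le1+\epsilon$ for all $y$, and*
$$|\Delta_y|\le\epsilon\sqrt{p_o},\qquad|\xi_y-1|\le\epsilon\sqrt{p_o}\qquad\text{whenever }p_y\le4/5.\tag{3}$$
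*The tail has finitely many latent states and ends almost surely under every $p\in[0,1]^{\mathcal Y}$. For $w\equiv1$, it is time-homogeneous, has finite expected length under every such $p$, and has a transition graph that does not depend on the race weights.*

The proof is in Subsection A.2. The reward decides the sign in which each coordinate moves, and the tail decides the relative speeds. Partial observability is essential: if the tail had its own observations, it could not affect the task's entries of $F_w$.

### 3.2 Monotonic Improvement without Stationarity

**Theorem 3.2 (Permanent Non-Stationarity).** *There is a task with nine observations with the following property. For every $w$ with $\sum_hw_h=\infty$, there are a tail as in Thm. 3.1 and a nonempty open set of initial parameters from which every run satisfies:*

1. *The return strictly increases at every iteration.*
2. *At every iteration, switching one observation to action $1$ would raise the return by at least $1/100$. In particular, $\mathcal TA\ge1/100$.*
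3. *The policy does not converge.*

The proof is in Subsection A.3. Two coordinates of the policy travel around a circle, and four rarely played actions take turns being profitable. The tail makes each of them rise slowly while it is profitable and fall quickly otherwise.

**Remark 3.1.** AYA's Thm. 3.4 bounds $\mathcal TA$ by the inner product of the gradient with a vector $\varpi(\theta)$. In our example $\nabla_\theta\eta\to0$, so any such vector must diverge along the run. Their inequality therefore cannot be turned into convergence of GTRPO.

### 3.3 Summable Weights

**Theorem 3.3 (Convergence).** *Suppose $\sum_hw_h<\infty$. For every task there is $\bar b>0$ such that, for every tail and initial parameter, every NPG run with $b_k\le\bar b$ converges to a policy with $\mathcal TA=0$.*

The proof is in Subsection A.4.

**Corollary 3.1 (Sharp Condition).** *NPG with a sufficiently small constant step drives $\mathcal TA$ to zero for all tasks, tails and initial parameters if and only if $\sum_hw_h<\infty$.*

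Here tails may have time-dependent transitions, which AYA's model allows. The geometric weights of $F_\gamma$ can thus be relaxed to $h^{-1.01}$, but not to $1/h$.

## 4 Computability and Iteration Complexity

### 4.1 A Machine Driven by Races

An instruction $q$ of a two-counter program specifies a counter $i(q)\in\{1,2\}$, an increment $\iota(q)\in\{-1,0,1\}^2$, and successors $q^0,q^1$. The machine moves to $q^0$ if counter $i(q)$ is zero and to $q^1$ otherwise. It then adds $\iota(q)$ to the counters, which never become negative. The instruction $\mathsf{halt}$ has zero increment and is its own successor.

Let $T(n)\le\infty$ be the number of steps needed to reach $\mathsf{halt}$ from counters $(n,0)$. There is a fixed program for which it is undecidable whether $T(n)<\infty$ (Minsky, 1967). We use this program throughout.

Take three *banks*, indexed by $j\in\mathbb Z_3$. Each has three data registers, numbered $0,1,2$, and one control register per instruction. Let $W$ consist of all registers and a reference element $o$.

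Data proportional to $(1,N_1+1,N_2+1)$ represent counters $(N_1,N_2)$, and the largest control register names the instruction. Let $B_q$ be the integer matrix that maps data $(X_0,X_1,X_2)$ to the bank contents
$$\text{data: }4\big(X_0,\;X_1+\iota_1(q)X_0,\;X_2+\iota_2(q)X_0\big),\qquad\text{control: }3X_0e_{q^0}+2X_{i(q)}e_{q^1}.$$

An ordering $\omega$ of $W$ determines a vector $v(\omega)\in\mathbb Z^W$ as follows. Call a register *positive* if it precedes $o$.

1. If no register is positive, $v=0$.
2. Otherwise let $j^*$ be the bank of the first register. Select bank $j=j^*-1$ if it has a positive register, and $j=j^*$ if not.
3. **Move.** If bank $j$ has a positive data register, let $i$ be the first one. Let $q$ be the first control register of bank $j$. Then $v$ is $-1$ at data register $i$ of bank $j$, and equals column $i$ of $B_q$ on bank $j+1$.
4. **Erase.** Otherwise $v$ is $-1$ at the first control register of bank $j$.

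All other entries are zero. The register drained in a Move or Erase is its *source*, and is always positive. A Move with $q=\mathsf{halt}$ is a *halting move*.

A *noisy execution* is a finite or infinite sequence $x_k\in\mathbb R^W$, with $x_{k,o}=0$, such that
$$x_{k+1}=x_k+\tau_k\,\mathbb E_{\omega\sim P_k}v(\omega)+\mathrm{err}_k,\qquad0<\tau_k\le1,\qquad\sum_k\|\mathrm{err}_k\|_\infty\le1,$$
$$P_k(r\text{ precedes }r')\le2\exp(x_{k,r}-x_{k,r'})\qquad\text{for all }r\neq r'\text{ in }W.$$
Put $t_k=\sum_{l<k}\tau_l$ and $\lambda_k=\sum_{l<k}\tau_lP_l(\text{halting move})$.

**Lemma 4.1 (Robust Simulation).** *From $n$ one can compute $x^\circ\in\mathbb Z^W$ such that every noisy execution with $\|x_0-x^\circ\|_\infty\le2$ satisfies:*

*(a) $\lambda_k\le1+t_k/1000$ for all $k<T(n)$.*

*(b) If $T(n)<\infty$ and $t_k\to\infty$, then $\lambda_k\ge t_k/3$ for infinitely many $k$.*

The proof is in Subsection A.5. Each machine step multiplies the stored numbers by four and the error allowance by two, so the relative errors are summable.

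### 4.2 Undecidability for a Fixed Objective

Let $\mathcal Y=W\cup\{+,-,g\}$, $\Lambda=\prod_{y\in W}p_y$ and $J=120$. Consider
$$\eta(p)=\tfrac1{10}\big(1-\Lambda p_+p_-\big)+\tfrac9{10}\Lambda p_+^2p_g^J.\tag{4}$$
The corresponding task polls $+$ twice, $g$ exactly $J$ times, and every other observation once. It pays (4) with the factors of each monomial replaced by the answers to distinct polls. The optimal return is $1$, attained by playing $0$ at $-$ and $1$ elsewhere.

**Theorem 4.1 (Undecidable Convergence).** *Let $w\equiv1$. From $n$ one can compute a finite POMDP $M_n$ with rational data, consisting of task (4) and a tail. All $M_n$ have the same states, rewards and transition graph. Every $p\in[0,1]^{\mathcal Y}$ has finite expected episode length. Every run on $M_n$ started in $[-1,0]^{\mathcal Y}$, in particular at the uniform policy, satisfies:*

1. *The return strictly increases at every iteration.*
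2. *The return is below $1/10$ at every iteration $k<T(n)$.*
3. *If $T(n)<\infty$, the return tends to $1$.*

The proof is in Subsection A.6.

**Corollary 4.1 (No Computable Rate).** *It is undecidable whether GTRPO or NPG, started at the uniform policy, converges to the optimal return. Even among instances where it does, no computable function of the instance bounds the number of iterations needed to reach return $1/2$.*

Indeed, such a function would bound every finite $T(n)$.

**Remark 4.1.** Under the optimal policy, an episode of $M_n$ has exactly $H+|\mathcal Y|$ decisions. AYA's mismatch coefficient between this policy and the uniform one is therefore $2^{H+|\mathcal Y|}$ for every $n$. Thus the objective and the initial mismatch coefficient together do not determine whether GTRPO succeeds.

### 4.3 Bounded Episodes

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$.

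**Theorem 4.2 (Tower Lower Bound).** *For each $n\ge3$ there is a task with $H=2$, $n$ observations and no tail, whose only local maximum on $[0,1]^n$ is the global one. With $w\equiv1$, every NPG run from $p\equiv1/4$ converges to it. For large $n$, every such run is at least $1/15$ suboptimal during its first $\operatorname{tow}(\lfloor n/2\rfloor-O(1))$ iterations.*

The proof is in Subsection A.7. Other weights only rescale the step size in this example. The construction is a chain of increasingly slow saddle escapes, an idea used by Du et al. (2017) and Li et al. (2021). It bounds the time to optimality, not the time to the first approximately stationary iterate.

## 5 Conclusion

AYA's two trust regions have different convergence theories. Summable weights guarantee stationarity for small steps. The trajectory KL lets reward-free behavior keep a monotone method away from stationarity, or make it run an arbitrary program.

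Our results concern exact expectations, and we make no claim about fixed-batch estimates. The tails are large, and their expected lengths are not bounded uniformly over policies. For Thm. 3.2 this is unavoidable, since the proof of Thm. 3.3 applies whenever the $d_y$ are uniformly bounded. We leave open whether convergence to the optimum is decidable under summable weights.

## A Appendix

### A.1 Proof of Lem. 2.1

For $h\le H$, the action $a_h$ is independent of $y_{h+1}$ and of the past, given $y_h$. Resampling it therefore leaves the mean of the $h$-th term unchanged. Also, averaging $Q(y_{h+1},a',y_h)$ over $y_{h+1}$ gives $\mathbb E[R\mid y_h,a_h=a']$. The $h$-th term of the surrogate is thus
$$\sum_y\mathbb P(y_h=y)(p'_y-p_y)\big(\mathbb E[R\mid y_h=y,a_h=1]-\mathbb E[R\mid y_h=y,a_h=0]\big).$$
By the product rule, these terms sum to $\sum_y\partial_y\eta\,(p'_y-p_y)$. The blank step offers no choice and contributes mean zero. In the tail, $Q=V=0$. ∎

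### A.2 Proof of Thm. 3.1

**The tail for $w\equiv1$.** Poll every observation once, and end the episode unless all answers are $1$. Otherwise repeat the following block, where $C$ is a large integer.

1. Poll every observation once, and poll $o$ a second time.
2. Run the probe once for each $y'\in\mathcal Y$, obtaining independent outcomes $\omega_{y'}$.
3. For each $y$, perform waits until the number of $1$s played at $y$ in this block is exactly $C\prod_{y'\ne y}f_{y'}(\omega_{y'})$.
4. End the episode if all answers in step 1 were $1$.

Take $C$ larger than the number of $1$s that steps 1 and 2 can produce. Then step 3 is well defined, and the tail needs finite memory.

Let $\Pi=\prod_yp_y$. If $\Pi=0$, no block is run. Otherwise each block has finite expected length, and the expected number of blocks is $\Pi/(\Pi p_o)=1/p_o$.

Put $Z=C\prod_y\bar f_y/p_o$. By Wald's identity, the expected number of $1$s at $y$ in all blocks is $Z/\bar f_y$. This number also equals $p_y$ times the expected number of visits to $y$ in the blocks. Adding the task and the initial polls gives
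$$p_yd_y=Z/\bar f_y+p_yc_y,\qquad0\le c_y\le H+1.\tag{5}$$

**General weights.** Split the times after the task into consecutive epochs, each the shortest interval of total weight greater than $1$. This is possible because $\sum w_h=\infty$, and each epoch has at least two steps.

Simulate one step of the above tail per epoch. Show its observation at every time except the last, and read only the first action. At the last time, show either that observation or a blank, with probabilities chosen to make the expected weight of the observation exactly $1$. Then (5) still holds.

**The update.** Since $Z/\bar f_y\ge C/p_o$, Eq. (5) gives
$$G_y=\frac{\zeta_y\bar f_yp_y\partial_y\eta}{Z},\qquad1-\frac{(H+1)p_o}{C}\le\zeta_y\le1,\qquad(F_w)_{yy}\ge\frac{C(1-p_y)}{p_o}.$$
Also $d_y\ge C$, so $G^\top F_wG\le|\mathcal Y|H^2/C\le1/4$ for large $C$. Every update therefore satisfies $\frac12\Delta^\top F_w\Delta\le1$. Hence $|\Delta_y|\le\sqrt{10p_o/C}$ whenever $p_y\le4/5$.

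We claim that $\Delta_y=\beta\chi_yG_y$ for some $\beta>0$, with $|\log\chi_y|\le|\Delta_y|$. For NPG and linearized GTRPO, take $\chi_y=1$. For exact maximization, Lem. 2.1 shows that the gradient of the surrogate never vanishes, so the constraint is active. The Lagrange condition gives the claimed form with
$$\chi_y=\sigma'(\theta_y+\Delta_y)/\sigma'(\theta_y).$$
The bound on $\chi_y$ follows from $|(\log\sigma')'|\le1$.

If $p_y>4/5$, tameness gives $\Delta_y\ge0$, so $\chi_y\le1$. Set $\xi_y=\chi_y\zeta_y$ and $\mu=\beta/Z$. For large $C$, Eq. (3) and the bounds on $\xi_y$ follow, and $\chi_y\le2$ for all $y$.

For NPG, $\beta=b_k$. For GTRPO, $2b_k^2=\Delta^\top F_w\Delta\le4\beta^2G^\top F_wG\le\beta^2$. In both cases $\beta\ge b_k$. Since $Zp_o$ is bounded, $\mu\ge cp_ob_k$. The choice of $C$ did not involve the race weights. ∎

### A.3 Proof of Thm. 3.2

**The task.** The observations are $o$, $\mathsf z_1,\mathsf z_2$, $\mathsf d_1,\mathsf d_2$, and the four vectors $u\in\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. Put $z_i=p_{\mathsf z_i}-1/2$ and
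$$8\eta=7-p_o(1+z_1+z_2)-\sum_ip_{\mathsf d_i}(1-z_i)+\sum_up_u\big(\langle u,z\rangle-0.05\big).$$
Then $\eta$ is multilinear, with values in $[0,1]$ at the vertices of the cube. The task polls each observation once and pays the value at the resulting vertex.

Let $r_i=p_{\mathsf d_i}/p_o$, $r_u=p_u/p_o$ and $\Gamma_y=8p_y\partial_y\eta/p_o$. Then
$$\Gamma_o=-(1+z_1+z_2),\qquad\Gamma_{\mathsf d_i}=-r_i(1-z_i),$$
$$\Gamma_u=r_u(\langle u,z\rangle-0.05),\qquad\Gamma_{\mathsf z_i}=p_{\mathsf z_i}\Big(r_i-1+\sum_ur_uu_i\Big).$$

**A trapping region.** Put $z^\perp=(-z_2,z_1)$, $\nu=0.001$, and
$$U(z)=z^\perp+(1-16|z|^2)z,\qquad\psi_u(z)=e^{-2000(1+\langle u,z^\perp\rangle)}.$$
In the coordinates $(z,p_o,r)$, let $\mathcal R$ be the compact set
$$0.24\le|z|\le0.26,\quad0\le p_o\le\tfrac14,\quad|r_i-1-U_i(z)|\le\nu,\quad0\le r_u\le\nu\psi_u(z).$$
On $\mathcal R$ we have $r_i\in[0.7,1.3]$ and $p_y\le4/5$ for all $y$. Every parameter in $\mathcal R$ is tame.

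Choose continuous speeds $\varphi_y\ge1$ as follows.

- $\varphi_o=10$ and $\varphi_{\mathsf z_i}=1/\big(p_{\mathsf z_i}^2(1-p_{\mathsf z_i})\big)$.
- $\varphi_{\mathsf d_i}$ is a function of $r_i-1-U_i(z)$, equal to $1$ at $-\nu$ and to $100$ at $\nu$.
- $\varphi_u$ is a function of $\langle u,z\rangle$, equal to $1$ on $[0.05,\infty)$ and to a large constant on $(-\infty,0.04]$.

We check that the flow $\dot\theta_y=\varphi_y\Gamma_y$ points strictly inward on every face other than $p_o=0$ and $r_u=0$. Finite parameters never reach those two kinds of face.

*The annulus.* We have $|\dot z-U(z)|\le3\nu$. The radial component of $U$ exceeds $0.018$ on the inner circle and is below $-0.018$ on the outer one, so the flow points inward. We also get $|\dot z-z^\perp|\le0.025$. The Jacobian of $U$ has norm at most $3.3$, so $|\frac d{dt}U_i(z)|\le1$.

*The bound on $p_o$.* We have $-\frac d{dt}\log p_o=10(1-p_o)(1+z_1+z_2)\in[4,14]$.

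*The bounds on $r_i$.* We have $-\frac d{dt}\log p_{\mathsf d_i}\in[0.3\varphi_{\mathsf d_i},2\varphi_{\mathsf d_i}]$. On the lower face, $\dot r_i\ge0.7(4-2)>1$. On the upper face, $\dot r_i\le0.7(14-30)<-1$.

*The bound on $r_u$.* On its upper face,
$$\tfrac d{dt}\log(r_u/\psi_u)\le(1-p_u)r_u\varphi_u(\langle u,z\rangle-0.05)+14-2000(\langle u,z\rangle-0.025).$$
If $\langle u,z\rangle\ge0.04$, this is at most $1+14-30$. Otherwise it is negative once the constant in $\varphi_u$ is large, because $r_u\ge\nu e^{-4000}$ on this face.

**The probe.** Each $\varphi_y$ is a continuous function of the four numbers $p_{\mathsf z_i}$ and $r_i/(1+r_i)$. Extend it continuously to $[0,1]^4$, keeping $\varphi_y\ge1$. By (1), each of these numbers is a success probability of a poll or of an equal-weight race.

Let the probe make $N$ independent trials of each, and let $f_y$ be $\lceil N\varphi_y\rceil$ evaluated at the empirical frequencies. By Bernstein's approximation theorem, $\bar f_y/N\to\varphi_y$ uniformly. Taking $N$ large and $\epsilon$ small in Thm. 3.1 gives, on $\mathcal R$,
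$$\Delta_y=\alpha\,\xi'_y\,\varphi_y\Gamma_y,\qquad\alpha=N\mu p_o/8,$$
with $\xi'_y$ uniformly as close to $1$ as we wish. Moreover $\alpha\le|\Delta_o|\le\epsilon$.

**Invariance.** Write one of the checked constraints as $\Psi\le0$, with $\Psi$ smooth. By compactness there is $c_0>0$ such that $\dot\Psi\le-c_0$ wherever $\Psi\ge-c_0$ in $\mathcal R$. An update changes $\Psi$ by $\alpha(\dot\Psi+o(1))$, uniformly on $\mathcal R$, as $N\to\infty$ and $\epsilon\to0$. So it decreases $\Psi$ where $\Psi\ge-c_0$, and it is too small to violate the constraint elsewhere. A run started in the interior of $\mathcal R$ therefore stays in $\mathcal R$.

**The three claims.** The first-order change of $\eta$ is $\frac18\alpha p_o\sum_y\xi'_y\varphi_y(1-p_y)\Gamma_y^2$. The term $y=o$ makes this at least a constant times $\alpha p_o$. The second derivatives of $\eta$ in $\theta$ are $O(p_o)$ along the step. Claim 1 follows for small $\epsilon$.

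Some $u$ has $\langle u,z\rangle\ge0.24/\sqrt2>0.16$. Setting $p_u=1$ gains at least $0.11(1-p_u)/8>1/100$. By multilinearity, the surrogate gains the same amount. This is claim 2.

If $\sum\alpha_k<\infty$, then $\theta_k$ converges and $p_o$ stays bounded below. Eq. (2) then contradicts $\sum b_k=\infty$. Hence $\sum\alpha_k=\infty$. Each update advances the angle of $z$ by between $\alpha/2$ and $2\alpha$, which proves claim 3. It also follows that $p_o\to0$, so $\nabla_\theta\eta\to0$. ∎

### A.4 Proof of Thm. 3.3

We follow the argument of Absil et al. (2005). The task alone gives $d_y\ge d_->0$, and summability gives $d_y\le d_+=\sum_hw_h$.

Take $\bar b\le d_-/H$, so that $|\Delta_y|\le1$. By the mean value theorem, $p_y$ changes by $\chi_yb_kp_y(1-p_y)\partial_y\eta/d_y$, with $\chi_y\in[1/e,e]$. Let $S_k^2=\sum_yp_y(1-p_y)(\partial_y\eta)^2$. Since $\nabla\eta$ is Lipschitz on the cube, for small $\bar b$ there are $c_1,c_2>0$ with
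$$\|p_{k+1}-p_k\|\le c_1b_kS_k,\qquad\eta(p_{k+1})-\eta(p_k)\ge c_2b_kS_k^2.$$
So the return increases to a limit $\eta_\infty$. Put $E_k=\eta_\infty-\eta(p_k)$. If some $E_k=0$, the run is constant from then on.

Otherwise we use the inequality of Łojasiewicz (1963). For a real-analytic $f$ on a compact manifold and a real number $a$, there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla f\|\ge c|f-a|^\vartheta$ wherever $|f-a|\le c$.

Apply it on the torus with $p_y=\sin^2\phi_y$, where the gradient of $\eta$ has norm $2S_k$. For large $k$, concavity gives
$$E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\ge(1-\vartheta)E_k^{-\vartheta}c_2b_kS_k^2\ge c_3b_kS_k.$$
Hence $\sum_k\|p_{k+1}-p_k\|<\infty$.

In either case $p_k$ converges to some $p_\infty$. If $\partial_y\eta(p_\infty)>0$, then $\theta_y\to\infty$, because $d_y\le d_+$ and $\sum b_k=\infty$. Thus $p_{\infty,y}=1$. Likewise, a negative derivative forces $p_{\infty,y}=0$. So $\mathcal TA(p_\infty)=0$. ∎

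### A.5 Proof of Lem. 4.1

Constants in $O(\cdot)$ depend only on the program. We first choose $K\ge3$ larger than these constants. We then take $m_0=C_0(n+1)$, with $C_0$ a sufficiently large integer depending on the program and $K$. Put $m_\ell=2^\ell m_0$.

Let $q_\ell$ and $N_{\ell,i}\le n+\ell$ be the instruction and counters after $\ell$ machine steps. Define $x^\circ$ as follows.

- Bank $0$ has data $m_0^2(1,n+1,1)$ and control $m_0^2e_{q_0}$.
- Bank $1$ is zero.
- Every register of bank $2$ equals $-2m_0$.

Split the execution into consecutive *stages*. In stage $\ell$, write $j=\ell\bmod3$ and $m=m_\ell$. The stage ends at the first index at which all registers of bank $j$ are at most $3m$. Let $X_\ell$ be the data of bank $j$ at its start. We prove by induction that, at the start of stage $\ell$:

**(I1)** The registers of banks $j\pm1$ have absolute value at most $Km$, and those of bank $j-1$ are at most $3m/2$.

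**(I2)** Bank $j$ is within $Km$, in sup norm, of $B_{q_{\ell-1}}X_{\ell-1}$. For $\ell=0$, it is within $Km$ of its value in $x^\circ$.

Both hold for $\ell=0$.

**Decoding.** Write $X_{\ell,0}=m^2u_\ell$ and $X_{\ell,i}=m^2\big((N_{\ell,i}+1)u_\ell+z_{\ell,i}\big)$ for $i=1,2$. An exact application of $B_{q_\ell}$ preserves $u$ and $z$. So (I2) for stages $0,\dots,\ell$ gives
$$|u_\ell-1|,\ |z_{\ell,i}|\le\sum_{l\le\ell}\frac{(n+l+2)K}{m_l}\le\frac1{10}.$$
In particular, each data register starts at $0.8m^2$ or more, and the stage is nonempty.

For $\ell\ge1$, let $i=i(q_{\ell-1})$. The two control coefficients in (I2) differ by
$$2X_{\ell-1,i}-3X_{\ell-1,0}=\tfrac14m^2\big((2N_{\ell-1,i}-1)u_{\ell-1}+2z_{\ell-1,i}\big).$$
The bracket is at most $-0.7$ if the tested counter is zero, and at least $0.7$ otherwise. Therefore control register $q_\ell$ exceeds all others in bank $j$ by at least $m^2/10$. This also holds when the two successors coincide, and when $\ell=0$.

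**Faithful orderings.** Call an ordering *faithful* at index $k$ if $r$ precedes $r'$ only when $x_{k,r}\ge x_{k,r'}-m$. The *weight* of a class of orderings over a range of indices is $\sum_k\tau_kP_k(\text{class})$.

For now, consider only the steps of the stage that begin within time $m^4$ of its start. Unfaithful orderings have weight at most $2|W|^2e^{-m}(m^4+1)\le1$. Together with the errors, they change each register by $O(1)$.

A faithful ordering drains only a register whose value is at least $-m$. This gives the following *drain bound*. Suppose a register starts at $A$, and all changes to it other than faithful drains total at most $E$ in absolute value. Then its faithful drains have weight at most $(A+E+m+1)_+$, and it stays at least $\min(A,-m-1)-E$. Both statements follow by considering the most recent step with a faithful drain.

**Which bank is selected.** We claim that every faithful ordering selects bank $j-1$ or $j$. Suppose this has held so far in the stage. Then bank $j-1$ has gained only $O(1)$, so its registers are at most $2m$. Some register of bank $j$ exceeds $3m$. In a faithful ordering it precedes $o$ and all of bank $j-1$. Hence $j^*\in\{j,j+1\}$, and the selection rule gives the claim.

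By the drain bound, faithful drains of bank $j-1$ have weight $O(m)$. They change banks $j-1$ and $j$ by $O(m)$. Applying the drain bound to bank $j$, the total time is at most
$$\sum_{r\in\text{bank }j}(\text{starting value of }r)_++O(m)=O\big((n+\ell+1)m^2\big)<m^4.\tag{6}$$
So the restriction to time $m^4$ excluded no step of the stage.

**What is transferred.** Let $k^*$ be the first index of the stage, if any, at which all data registers of bank $j$ are at most $m$.

Before $k^*$, every faithful ordering has a positive data register in bank $j$, so none erases there. The control registers of bank $j$ thus stay within $O(m)$ of their starting values. Every faithful Move from bank $j$ therefore uses $q_\ell$. From $k^*$ on, faithful Moves from bank $j$ have weight $O(m)$, by the drain bound.

At the end of the stage, each data register of bank $j$ lies in $[-O(m),3m]$. So faithful Moves from its data register $i$ with instruction $q_\ell$ have weight $X_{\ell,i}+O(m)$. Consequently:

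- bank $j+1$ ends within $Km+O(m)$ of $B_{q_\ell}X_\ell$;
- bank $j$ ends in $[-Km-O(m),3m]$;
- bank $j-1$ ends within $Km+O(m)$ of zero.

None of these $O(m)$ terms depends on $K$. Since $m_{\ell+1}=2m$, (I1) and (I2) hold for stage $\ell+1$.

**Part (a).** An index $k<T(n)$ lies in a stage $\ell\le k$, so none of $q_0,\dots,q_\ell$ is $\mathsf{halt}$. Stage $l$ contributes $O(m_l)$ to $\lambda$, which gives $\lambda_k=O(m_\ell)$.

If $\ell\ge1$, or if $\ell=0$ and $k\ge k^*$, the data already moved give $t_k\ge m_\ell^2/8$. Then $\lambda_k\le t_k/1000$. In the remaining case, bank $2$ has stayed below $-m_0$ and has not been faithfully drained. Only unfaithful orderings have contributed, so $\lambda_k\le1$.

**Part (b).** Since $t_k\to\infty$, every stage ends. For $q=\mathsf{halt}$ and $X\ge0$, the control entries of $B_qX$ sum to at most $3/4$ of the sum of its data entries. By (6) and (I2), halting moves take at least half the time of every sufficiently late stage. Thus $\lambda_k\ge t_k/3$ at the ends of all sufficiently late stages. ∎

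### A.6 Proof of Thm. 4.1

**Construction.** The probe is one race, and $\omega$ is its clearing order restricted to $W$. For each register, choose a rational $\kappa_r$ with $|\log\kappa_r-x^\circ_r|\le1$. All other weights are $1$. Let $D=1+\max_\omega\|v(\omega)\|_\infty$, and set
$$f_y=D-v_y(\omega)\ \ (y\in W),\qquad f_+=4,\qquad f_g=1,\qquad f_-=1+40\cdot\mathbf 1\{\text{halting move}\}.$$
Apply Thm. 3.1 with a small $\epsilon$ that depends only on the program. Only the race weights depend on $n$.

Put $\rho=9p_+p_g^J/p_-$ and $\alpha=\mu\Lambda p_+p_-/10$. Then $\eta-\frac1{10}=\frac1{10}\Lambda p_+p_-(\rho-1)$, and (2) becomes
$$\Delta_y=-\alpha(1-\rho)\xi_y\bar f_y\ \ (y\in W),\qquad\Delta_+=-4\alpha(1-2\rho)\xi_+,$$
$$\Delta_-=-\alpha\xi_-\bar f_-,\qquad\Delta_g=\alpha J\rho\,\xi_g.$$

**Signs.** The coordinate $\theta_-$ always falls, and $\theta_g$ always rises. Once $\rho\ge1/2$, it strictly increases forever. So $\theta_+\le0$ while $\rho<1/2$, and $\theta_y\le0$ for $y\in W$ while $\rho<1$. By induction, every iterate is tame.

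Eq. (3) at the observation $-$ gives $\alpha\le2\epsilon$. If $\rho<1$ forever, then $\sum\alpha_k=\infty$. Otherwise $\theta_k$ would converge, and (2) would bound $\alpha_k/b_k$ below.

**Monotonicity.** Use primes for values at a point of the segment from $\theta$ to $\theta+\Delta$. The derivative of $\eta$ along the segment is $\alpha\Lambda'p'_+p'_-/10$ times
$$\begin{aligned}&\sum_{y\in W}\xi_y\bar f_y(1-p'_y)(1-\rho)(1-\rho')+4\xi_+(1-p'_+)(1-2\rho)(1-2\rho')\\&\qquad+\xi_-\bar f_-(1-p'_-)+J^2\xi_g(1-p'_g)\rho\rho'.\end{aligned}$$
The third term is at least $0.45$, and the fourth is nonnegative. If $\rho\ge1$, then $\rho'\ge1$ and the first two are nonnegative. If $\rho<1$, then $|\rho'-\rho|=O(\epsilon)$ and they are at least $-O(\epsilon)$. Claim 1 follows.

**The run is a noisy execution while $\rho<1$.** Put $x_r=\theta_r-\theta_o+\log\kappa_r$ and $\tau=\alpha(1-\rho)$. Initially $\|x-x^\circ\|_\infty\le2$. Since $e^t/2\le\sigma(t)\le e^t$ for $t\le0$, Eq. (1) gives the required bound on $P_k$.

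By (3), $\Delta_r-\Delta_o$ differs from $\tau\,\mathbb Ev_r$ by at most $3D\epsilon\tau\sqrt{p_o}$. Also $p_o\le e^{-0.9t_k}$. The errors therefore sum to at most
$$3D\epsilon\sum_k\tau_ke^{-0.45t_k}\le12D\epsilon\le1.$$
So Lem. 4.1 applies. Write $s_k=\sum_{l<k}\alpha_l\ge t_k$.

**Before halting.** We show by induction that
$$\rho_k\le\frac{e^{-s_k/2}}{4J^2}\qquad\text{for }k<T(n).$$
Assume this at all earlier indices. There $\rho\le1/4$ and $\alpha\le\frac43\tau$. Using (3) and Lem. 4.1(a), at index $k$ we have
$$\theta_+\le-1.8s_k,\qquad\theta_-\ge-1-1.1\big(s_k+\tfrac{160}3\lambda_k\big)\ge-60-1.2s_k,$$
$$J\theta_g\le\tfrac{1.1}4\sum_{l<k}\alpha_le^{-s_l/2}\le1.$$
Hence $p_g^J\le e\,2^{-J}$ and $\rho_k\le18e^{61}2^{-J}e^{-s_k/2}$. With $J=120$, this closes the induction. In particular $\rho_k<1$, which is claim 2.

**After halting.** Let $T(n)<\infty$, and suppose $\rho<1/2$ forever. Then $t_k\ge s_k/2\to\infty$, and
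$$\theta_+\ge-1-8.8t_k,\qquad\theta_-\le-36\lambda_k,\qquad\theta_g\ge-1.$$
Lem. 4.1(b) makes $\rho$ unbounded, a contradiction. So $\rho$ reaches $1/2$, and $\theta_+$ never falls afterward. If $\rho$ stayed below $1$, then $\sum\alpha_k=\infty$ would give $\theta_-\to-\infty$ and $\rho\to\infty$. Thus eventually $\rho>1$.

From then on, $\eta-1/10$ and all $p_y$ with $y\ne-$ are bounded below by a positive constant. For $y\ne-$, we have $p_y\partial_y\eta\ge\eta-1/10$. So (2) gives $\Delta_y\ge c'b_ke^{-\Delta_y}$ for some $c'>0$. Thus $\Delta_y\ge\min(1,c'b_k/e)$, and $p_y\to1$.

Finally, $\Delta_-\le-c''b_kp_-$ for some $c''>0$, which forces $p_-\to0$. Therefore $\eta\to1$. ∎

### A.7 Proof of Thm. 4.2

Draw $i$ uniformly from $\{1,\dots,n\}$, and $j$ uniformly from $\{i-1,i,i+1\}$ modulo $n$. Show $i$ and then $j$. The reward is:

- $1$ if $i=j$ and both actions are $1$;
- $0$ if $|i-j|=1$ as integers, the action at the smaller index is $0$, and the other action is $1$;
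- $1/2$ otherwise.

With the conventions $p_0=1$ and $p_{n+1}=0$,
$$\eta=\frac12+\frac1{6n}\sum_{i=1}^n\big(p_i^2-2(1-p_{i-1})p_i\big),\qquad G_i=\frac{p_{i-1}+p_i+p_{i+1}-1}6.$$
If $p_{i-1}=1$, then $\eta$ is strictly increasing in $p_i$. By induction, the only local maximum is $p\equiv1$, with value $2/3$.

Measure time by $t_k=\sum_{l<k}b_l/6\le k$.

**Convergence.** Suppose $\sum_kb_k(1-p_{i-1})<\infty$, as holds for $i=1$. Then $\theta_i$ is bounded below, so $p_i\ge c>0$. It follows that $\theta_i\ge ct_k-O(1)$, and so $\sum_kb_k(1-p_i)<\infty$. By induction, every $p_i$ tends to $1$.

**Delay.** The order $p_1\ge\dots\ge p_n$ is preserved, since $G_i-G_{i+1}=(p_{i-1}-p_{i+2})/6\ge0$. Let $T_i$ be the time of the first iterate with $p_i>0.3$.

Before $T_{i-1}$, the logit $\theta_i$ falls at rate at least $0.1$. At time $T_{i-1}$, therefore, $e^{-\theta_i}\ge3e^{T_{i-1}/10}$.

At all times, $\theta_i$ rises at rate at most $2p_i\le2e^{\theta_i}$. Since $e^{-\theta-\Delta}\ge e^{-\theta}(1-\Delta)$, the quantity $e^{-\theta_i}$ falls by at most $2$ per unit time. It is below $7/3$ at time $T_i$, so
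$$T_i\ge T_{i-1}+\tfrac13e^{T_{i-1}/10}.$$
Thus $T_i\ge80$ from some absolute index on, and thereafter $T_{i+1}/20\ge2^{T_i/20}$. This gives $T_i\ge\operatorname{tow}(i-O(1))$.

Before time $T_{\lceil n/2\rceil}$, at least half of the coordinates are at most $0.3$. Hence $\eta\le\frac12+\frac{0.545}6<\frac23-\frac1{15}$. ∎
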